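\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\epsilon}
\newcommand{\Ld}{\operatorname{Ld}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Best response algorithms in infinite games and online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum games with payoffs $0$ and $1$ whose strategy sets may be infinite and are accessible only through best response oracles. It is known that an $\e$-equilibrium of a game of Littlestone dimension $d$ can be found with $\exp(O(d/\e^2))$ oracle calls. We show that a number of calls polynomial in $1/\e$ is enough: $(1/\e)^{O(d)}$ for a randomized algorithm and $(d/\e)^{O(d)}$ for a deterministic one. We also show that deterministic algorithms need $(1/\e)^{\Omega(d)}$ calls. The upper bounds come from a proper online learner. In $T$ rounds it makes at most $T$ oracle calls, runs in time polynomial in $T$, and has regret $O(T^{1-c/d})$. This exponent is optimal up to the value of the absolute constant $c$.
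\end{abstract}

\section{Introduction}

We study the number of best response computations needed to solve a large game. Let $A$ and $B$ be arbitrary nonempty sets, whose elements we call {\it rows} and {\it columns}, and let $G:A\times B\to\{0,1\}$ be the payoff of the row player. All distributions in this paper have finite support, and $G$ is extended to them bilinearly. A pair of distributions $(\mu,\nu)$ is an {\it $\e$-equilibrium} if
\begin{equation}\label{1.1}
\sup_{a\in A}G(a,\nu)-\inf_{b\in B}G(\mu,b)\le\e .
\end{equation}
In machine learning the rows are often classifiers and the columns are examples or attacks. Neither set can be listed, but one can optimize over each of them. We therefore want bounds which do not depend on the sizes of $A$ and $B$.

An {\it $\eta$-best response oracle} for the rows takes a distribution $\nu$ on $B$ and returns any row $f$ with
$$
G(f,\nu)\ge\sup_{a\in A}G(a,\nu)-\eta .
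$$
The oracle for the columns is defined in the same way, with minimization. The oracle is {\it exact} if $\eta=0$. An algorithm does not know the game in advance. It starts with one row $a_0$ and one column $b_0$. A strategy is {\it known} if it is one of these two or has been given to the algorithm since. The algorithm may evaluate $G$ at known strategies, and its queries and outputs are distributions on known strategies.

Some assumption on $G$ is necessary, because an infinite game may have no $\e$-equilibrium (see \cite{HLM}). Consider a complete binary tree whose inner nodes are labeled by columns, with the two edges below each such node labeled $0$ and $1$. A set of rows $H$ {\it shatters} the tree if for every path from the root to a leaf some row of $H$ has the prescribed payoffs along the path. The {\it Littlestone dimension} $\Ld(H)$ is the largest depth of a shattered tree (see \cite{L}), and $\Ld(\emptyset):=-1$. We identify a row $a$ with the set $\{b:G(a,b)=1\}$, so that $\nu(a)=G(a,\nu)$. Throughout the paper we assume that
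$$
\Ld(A)\le d,\qquad d\ge1,
$$
and that the integer $d$ is given. In particular, the VC dimension of $A$ is at most $d$. The letters $C,c$ denote positive absolute constants which may change from line to line, and $[n]:=\{1,\dots,n\}$.

The standard method in this setting is the following one (see \cite{MGB}).

{\bf Double Oracle Algorithm.} Start with $a_0$ and $b_0$ and repeat two steps.

(1) Find an equilibrium $(\mu,\nu)$ of the finite game formed by the known strategies.

(2) Add best responses to $\mu$ and to $\nu$ to the known strategies.

Assos, Attias, Dagan, Daskalakis and Fishelson \cite{AADDF} proved the following bound for a variant of this method.

\begin{Theorem}[\cite{AADDF}]\label{T1.1}
Let $G$ and its transpose have Littlestone dimension at most $d$. Then an $O(\e)$-equilibrium can be found with $\exp(O(d/\e^2))$ calls to $\e$-best response oracles.
\end{Theorem}

Exponential dependence on $d$ cannot be avoided, as is seen from the game in which the larger of two numbers from $[2^d]$ wins (compare \cite{HK}). This leaves open the dependence on the accuracy. {\it Can every game of finite Littlestone dimension be solved with a number of calls polynomial in $1/\e$, and if so, what is the degree of the polynomial?} We show that the answer is yes and that for deterministic algorithms the degree is of order $d$.

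We obtain this from a result on online learning. In round $t=1,\dots,T$ a learner, which has the oracle for the rows, chooses a distribution $\mu_t$ on known rows. Thus the learner is {\it proper}. An adversary sees $\mu_t$ and reveals a column $b_t$. The regret is
$$
R_T:=\sup_{a\in A}\sum_{t=1}^T\bigl(G(a,b_t)-G(\mu_t,b_t)\bigr).
$$
In Section 3 we prove the following theorem.

\begin{Theorem}\label{T1.2}
Let $\e,\kappa\in(0,1/2]$, $\eta\le c\e$ and $T\ge\e^{-Cd}$. There is a randomized learner which makes at most $\e^{-Cd}\ln(1/\kappa)$ calls to an $\eta$-best response oracle and, against any adversary, satisfies $R_T\le\e T$ with probability at least $1-\kappa$. Its number of arithmetic operations and payoff evaluations is bounded by a polynomial in $T$ and $\ln(1/\kappa)$ which does not depend on $d$.
\end{Theorem}

With an exact oracle this gives expected regret at most $2T^{1-c/d}$ with at most $T$ calls in total (Corollary \ref{C3.1}). For games we get the following result. Its deterministic part is proved in Section 4.

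\begin{Theorem}\label{T1.3}
Let $\e,\kappa\in(0,1/2]$ and $\eta\le c\e$. A randomized algorithm finds an $\e$-equilibrium with probability at least $1-\kappa$ using at most $\e^{-Cd}\ln(1/\kappa)$ calls to $\eta$-best response oracles. A deterministic algorithm finds one using at most $(d/\e)^{Cd}$ calls.
\end{Theorem}

In Section 5 we prove lower bounds. They hold for exact oracles and for games in which both $G$ and its transpose have Littlestone dimension at most $d$.

\begin{Theorem}\label{T1.4}
(a) Let $\e\in(0,1/4)$. Every deterministic algorithm which finds an $\e$-equilibrium in all such games makes, in the worst case, at least
$$
\Bigl\lfloor\frac19\,(4\e)^{-(d-2)/4}\Bigr\rfloor
$$
oracle calls.

(b) For every $T$ and every randomized learner, with any number of oracle calls, there are such a game, an exact oracle and a sequence of columns for which $\mathbb ER_T\ge T^{1-6/d}-1$.
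\end{Theorem}

Thus for $d\ge3$ and $\e\le\min(c,1/d)$ the deterministic oracle complexity of problem (\ref{1.1}) is $(1/\e)^{\Theta(d)}$. The exponent in the regret bound is also optimal, up to the constant $c$.

Let us describe the method. Suppose that for a long time some row $a$ beats all the rows found so far. To deduce that $\Ld(A)$ is large, we need single rows which do as well as $a$ on the past at many time scales at once. The oracle optimizes only one average, and its answer may be very good at a few scales and bad at all the others. In Section 2 we show how to get from the oracle a row which is good at a constant fraction of the scales. In Section 3 we show that $O(d)$ scales are then enough.

\section{The Simultaneous Response Algorithm}

We need two lemmas. The first collects standard facts on VC classes. Part (a) is from \cite{H}, and part (b) follows from \cite{BEHW}, Theorem A3.1.

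\begin{Lemma}\label{L2.1}
Let $\mathcal C$ be a family of sets of VC dimension at most $d$, let $\pi$ be a distribution, and let $\tau\in(0,1]$.

(a) A subfamily in which $\pi(S\triangle S')>\tau$ for all distinct $S,S'$ has at most $e(d+1)(2e/\tau)^d$ members.

(b) There is an absolute constant $C_0$ with the following property. Draw
$$
m(\tau):=\lceil C_0d\tau^{-1}\ln(2/\tau)\rceil
$$
independent points from $\pi$. With probability at least $1/2$, every $S\in\mathcal C$ with $\pi(S)\ge\tau$ contains at least a fraction $\tau/2$ of these points.
\end{Lemma}

The second lemma comes from voting theory. It is a weak form of results on stable committees and Condorcet winning sets from \cite{JMW} and \cite{CLRVW}. We include a proof, which rounds a lottery as those papers do.

\begin{Lemma}\label{L2.2}
Let $\ell_1,\dots,\ell_h$ be real functions on a finite nonempty set $F$. There exist $g_1,\dots,g_9\in F$ such that for every $f\in F$ the inequality
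$$
\min_{k\in[9]}\ell_i(g_k)\le\ell_i(f)
$$
holds for at least $h/4$ indices $i$.
\end{Lemma}
\begin{proof}
Let $Q(f,g)$ be the fraction of indices with $\ell_i(f)<\ell_i(g)$. Since $Q(f,g)+Q(g,f)\le1$, we have $Q(\lambda,\lambda)\le1/2$ for every distribution $\lambda$ on $F$. By the minimax theorem there is a $\lambda$ with $Q(f,\lambda)\le1/2$ for all $f$. So for each $f$ the numbers
$$
r_i(f):=\lambda\{g:\ell_i(g)\le\ell_i(f)\}\in[0,1]
$$
have average at least $1/2$. Hence $r_i(f)\ge1/4$ for at least $h/3$ indices.

Let $\theta_i$ be the least number with $\lambda\{\ell_i\le\theta_i\}\ge1/4$. Then $r_i(f)\ge1/4$ implies $\theta_i\le\ell_i(f)$. If $g_1,\dots,g_9$ are drawn independently from $\lambda$, then $\min_k\ell_i(g_k)>\theta_i$ with probability at most $(3/4)^9<1/12$. Fix an outcome in which this happens for at most $h/12$ indices. It remains to note that $1/3-1/12=1/4$.
\end{proof}

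In the rest of this section $\rho_1,\dots,\rho_h$ are given distributions on known columns, $q\ge2$ is an integer, and $\delta:=1/q$.

\begin{Definition}\label{D2.1}
A row $f$ matches a row $a$ at the index $i$ if $\rho_i(f)\ge\rho_i(a)-\delta$. A set of rows $F$ is adequate for $(\rho_1,\dots,\rho_h)$ if for every $a\in A$ there is a single $f\in F$ which matches $a$ at $h/8$ or more indices.
\end{Definition}

Clearly, a superset of an adequate set is adequate. We call a row $f'$ {\it new} for $F$ if
$$
\frac1h\sum_{i=1}^h\rho_i(f\triangle f')>\frac{\delta}{32}\qquad\text{for all } f\in F.
$$
Let $\Omega:=[h]\times B$. We also regard a row $f$ as the subset $[h]\times f$ of $\Omega$. These subsets, and their complements, form families of VC dimension at most $d$. To query a distribution on $\Omega$ means to query its marginal on $B$.

{\bf Simultaneous Response Algorithm (SRA).} Set $F:=\{a_0\}$ and repeat the following trial a prescribed number of times.

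(1) Choose, uniformly and independently, rows $g_1,\dots,g_9\in F$, indices $k_1,\dots,k_h\in[9]$ and numbers $e_1,\dots,e_h\in\{\delta,2\delta,\dots,1\}$. Define a subset of $\Omega$ and a measure on $\Omega$ by
$$
g:=\{(i,b):b\in g_{k_i}\},\qquad \sigma(i,b):=\frac{\rho_i(b)}{he_i}.
$$

(2) Let $\omega_1$ be the empirical distribution of $m(1/64)$ independent points from $\sigma/\sigma(\Omega)$. If $\sigma(g)\ge1/64$, put $\tau:=1/(64\sigma(g))$ and let $\omega_2$ be the empirical distribution of $m(\tau)$ further independent points from $\sigma$ conditioned on $g$. Otherwise put $\omega_2:=\omega_1$.

(3) Query $\omega_1$, $\omega_2$ and $(\omega_1+\omega_2)/2$. If some answer is new for $F$, add one such answer to $F$.

By Lemma \ref{L2.1}(a) we always have
\begin{equation}\label{2.1}
|F|\le P:=\lfloor e(d+1)(64eq)^d\rfloor\le q^{Cd}.
\end{equation}
We call a query {\it exposing} if some row has payoff $1$ against it, while every row which is not new for $F$ has payoff at most $1-\delta/256$. When $\eta<\delta/256$, the answer to an exposing query must be new. The next lemma is the main step in the analysis of the SRA.

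\begin{Lemma}\label{L2.3}
Suppose that at the beginning of a trial $F$ is not adequate. Then with probability at least $p_0:=q^{-C(d+h)}$ one of the three queries is exposing.
\end{Lemma}
\begin{proof}
Fix a row $a$ which each $f\in F$ matches at fewer than $h/8$ indices. Take $g_1,\dots,g_9$ from Lemma \ref{L2.2} applied to $\ell_i(f):=\rho_i(a\triangle f)$. Let $k_i$ minimize $\ell_i(g_k)$, and let $e_i$ be the least positive multiple of $\delta$ which is at least $\ell_i(g_{k_i})$. Then
\begin{equation}\label{2.2}
\ell_i(g_{k_i})\le e_i\le\ell_i(g_{k_i})+\delta .
\end{equation}
Step (1) makes exactly these choices with probability at least $P^{-9}(9q)^{-h}$. We condition on this event. By (\ref{2.2}) and $e_i\ge\delta$,
\begin{equation}\label{2.3}
\sigma(a\triangle g)\le1,\qquad\sigma(\Omega)\le1/\delta .
\end{equation}

Let $f\in F$. There are at least $h/4-h/8=h/8$ indices at which $\ell_i(f)\ge\ell_i(g_{k_i})$ and $f$ does not match $a$. At such an index
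$$
2\rho_i(a\setminus f)=\ell_i(f)+\rho_i(a)-\rho_i(f)>\ell_i(g_{k_i})+\delta\ge e_i .
$$
Therefore $\sigma(a\setminus f)\ge1/16$. If a row $f'$ is not new, then $\sigma(f\triangle f')\le1/32$ for some $f\in F$. Hence
\begin{equation}\label{2.4}
\sigma(a\setminus f')\ge1/32\qquad\text{for every row $f'$ which is not new.}
\end{equation}

Split $a$ into the parts $U_1:=a\setminus g$ and $U_2:=a\cap g$. Call $U_j$ {\it large} if $\sigma(U_j)\ge1/64$. By (\ref{2.4}) at least one part is large. For a large part let $E_j$ be the event that $\omega_j$ is supported in $U_j$ and
$$
\omega_j(\Omega\setminus f)\ge\delta/128\qquad\text{for every row $f$ with } \sigma(U_j\setminus f)\ge1/64 .
$$
We claim that $\Pr(E_j)\ge q^{-Cd}$. Note that, given that all points of $\omega_j$ lie in $U_j$, they are independent samples from $\sigma$ conditioned on $U_j$.

Let $U_1$ be large. By (\ref{2.3}) each point of $\omega_1$ lies in $U_1$ with probability at least $\delta/64$. Also $\sigma(U_1)\le1$, so a subset of $U_1$ of measure at least $1/64$ has conditional probability at least $1/64$. Lemma \ref{L2.1}(b) gives
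$$
\Pr(E_1)\ge\tfrac12(\delta/64)^{m(1/64)}\ge q^{-Cd}.
$$

Let $U_2$ be large. Then $\sigma(g)\ge1/64$ and $\delta/64\le\tau\le1$. A subset of $U_2$ of measure at least $1/64$ has conditional probability at least $\tau$. By (\ref{2.3}) we have $\sigma(g)\le\sigma(U_2)+1\le65\sigma(U_2)$, and so
$$
\frac{\sigma(g)}{\sigma(U_2)}\le1+\frac1{\sigma(U_2)}\le1+\frac{65}{\sigma(g)}=1+4160\tau .
$$
Since $\tau m(\tau)\le C_0d\ln(128q)+1$ and $\tau/2\ge\delta/128$, Lemma \ref{L2.1}(b) gives
$$
\Pr(E_2)\ge\tfrac12\exp(-4160\,\tau m(\tau))\ge q^{-Cd}.
$$
This proves the claim. If both parts are large, the two events are independent.

Suppose that $E_j$ holds for each large part, and let $\omega$ be the average of the corresponding $\omega_j$. It is one of the three queries, and $\omega(a)=1$. If $f'$ is not new, then by (\ref{2.4}) we have $\sigma(U_j\setminus f')\ge1/64$ for some $j$. This part is large, and so $\omega(f')\le1-\delta/256$. Thus $\omega$ is exposing. Multiplying the probabilities we obtain the lemma.
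\end{proof}

\begin{Theorem}\label{T2.1}
Let $\eta<\delta/256$ and $\kappa\in(0,1/2]$. After at most $q^{C(d+h)}\ln(1/\kappa)$ oracle calls the set $F$ built by the SRA is adequate with probability at least $1-\kappa$.
\end{Theorem}
\begin{proof}
Run $P$ groups of $\lceil p_0^{-1}\ln(P/\kappa)\rceil$ trials. By (\ref{2.1}) there is a group in which no row is added. If the final set is not adequate, then $F$ was not adequate during that group. By Lemma \ref{L2.3}, for each fixed group the probability that $F$ is not adequate and no row is added is at most $\kappa/P$.
\end{proof}

\section{The Tree Algorithm}

From now on
$$
h:=32d+16,\qquad q\ge2^{20},\qquad\delta:=1/q,\qquad n:=q^h .
$$
We divide time into $n$ blocks, indexed in lexicographic order by the words $x\in[q]^h$. The blocks are the leaves of a tree whose nodes of depth $j$ are the words of length $j$. The ancestor of $x$ of depth $j$ is denoted by $x|_j$. A {\it left sibling} of a node is a node with the same parent and a smaller last letter. Let $\nu_0$ be the point mass at $b_0$.

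{\bf Tree Algorithm (TA).} Each block consists of $L$ rounds. We keep a pool of rows, which only grows. For each block $x$ we do the following.

(1) Run the SRA for every tuple $(\rho_1,\dots,\rho_h)$ in which each $\rho_j$ is either $\nu_0$ or $\nu_v$ for a left sibling $v$ of $x|_j$. Add the resulting sets to the pool, and denote the pool by $A_x$.

(2) During the block play the exponential weights algorithm on $A_x$, started from the uniform distribution.

(3) Let $\nu_x$ be the empirical distribution of the $L$ columns of the block. For each node $v$ whose last leaf is $x$, let $\nu_v$ be the average of $\nu_y$ over the leaves $y$ below $v$.

There are at most $n$ tuples in step (1). Fix a row $a$ and define
$$
\Delta_x:=\nu_x(a)-\max_{f\in A_x}\nu_x(f)\le1 .
$$
For a node $v$ let $\Delta_v$ be the average of $\Delta_x$ over the leaves below $v$. We call a node of positive depth {\it active} if $\Delta_v\ge3\delta$. The following lemma is the only place in the upper bounds where we need the Littlestone dimension rather than the VC dimension. We state it in a form which also serves Section 4.

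\begin{Lemma}\label{L3.1}
Let $A_x$ be a nondecreasing sequence of finite nonempty sets of rows, let $\nu_x$ be distributions on $B$, and let $a\in A$. Suppose that every active node $v$ is assigned a distribution $\rho_v$ so that the following two conditions hold.

(i) If a leaf $x$ precedes all leaves below an active node $v$, then $\rho_v(f)\le\rho_v(a)-2\delta$ for all $f\in A_x$.

(ii) Each $A_x$ is adequate for every tuple whose $j$th entry, $j\in[h]$, is either $\nu_0$ or $\rho_v$ for an active left sibling $v$ of $x|_j$.

\noindent Then
$$
\frac1n\sum_x\Delta_x\le4\delta .
$$
\end{Lemma}
\begin{proof}
Let $\Lambda$ be the set of leaves $x$ for which $x|_1,\dots,x|_h$ are all active. Group the other leaves by their inactive ancestor of least depth. Each group consists of all the leaves below an inactive node. Therefore
$$
\frac1n\sum_x\Delta_x\le3\delta+\frac{|\Lambda|}{n},
$$
and it suffices to prove that $|\Lambda|\le\delta n$.

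For $x\in\Lambda$ consider the tuple whose $j$th entry is $\rho_v$, where $v$ is the last active left sibling of $x|_j$. If there is no such sibling, the entry is $\nu_0$. By (ii) there is a row $f_x\in A_x$ which matches $a$, for this tuple, on a set $J_x\subset[h]$ of size $h/8=4d+2$. Choose $J$ so that $\Lambda':=\{x\in\Lambda:J_x=J\}$ has at least $2^{-h}|\Lambda|$ elements. For $I\subset\Lambda'$ write $\Ld(I):=\Ld\{f_x:x\in I\}$.

We claim that if $u$ is a node of depth $j$, if $I\subset\Lambda'$ lies below $u$, and if $\Ld(I)\le k$, then
\begin{equation}\label{3.1}
|I|\le q^{h-j}\,q^{2k}\,(3/q)^{|J\cap\{j+1,\dots,h\}|}.
\end{equation}
For $k=-1$ the set $I$ is empty, so let $k\ge0$. We use downward induction on $j$, for all $k$ at once. The case $j=h$ is clear. Let $j<h$ and put
$$
M:=q^{h-j-1}\,q^{2k}\,(3/q)^{|J\cap\{j+2,\dots,h\}|}.
$$
For a child $v$ of $u$ let $I_v$ be the part of $I$ below $v$. By induction $|I_v|\le M$. If $j+1\notin J$, this gives $|I|\le qM$, which is (\ref{3.1}).

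Let $j+1\in J$. It is enough to show that at most two children satisfy $|I_v|>M/q$, for then $|I|\le3M$, which is (\ref{3.1}). Suppose that three children $v_1<v_2<v_3$ do. They have leaves in $\Lambda$, so they are active. Let $v$ be the last active left sibling of $v_3$. Then $v_1<v_2\le v$. By (i) and by the choice of the rows $f_y$,
$$
\rho_v(f_x)\le\rho_v(a)-2\delta\quad(x\in I_{v_1}),\qquad
\rho_v(f_y)\ge\rho_v(a)-\delta\quad(y\in I_{v_3}).
$$
Averaging these inequalities, we find a column $b$ in the support of $\rho_v$ with
$$
\frac1{|I_{v_3}|}\sum_{y\in I_{v_3}}G(f_y,b)-\frac1{|I_{v_1}|}\sum_{x\in I_{v_1}}G(f_x,b)\ge\delta .
$$
Hence the sets
$$
I^0:=\{x\in I_{v_1}:G(f_x,b)=0\},\qquad I^1:=\{y\in I_{v_3}:G(f_y,b)=1\}
$$
make up at least a fraction $\delta$ of $I_{v_1}$ and $I_{v_3}$, respectively. So each of them has more than $M/q^2$ elements. The induction hypothesis for $k-1$ shows that $\Ld(I^0)\ge k$ and $\Ld(I^1)\ge k$. Joining the two shattered trees under a root labeled $b$, we get $\Ld(I)\ge k+1$. This contradiction proves (\ref{3.1}).

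We apply (\ref{3.1}) to the root with $I=\Lambda'$ and $k=d$. Since $768\le q^{1/2}$,
$$
\frac{|\Lambda|}{n}\le2^hq^{2d}(3/q)^{h/8}=q^{2d}(768/q)^{4d+2}\le q^{-1}=\delta . \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.2}]
Take $q:=\max(2^{20},\lceil6/\e\rceil)$. Then $q\le\e^{-20}$, and $\eta<\delta/256$ if $c$ is small enough. Run the TA with $L:=\lfloor T/n\rfloor$, and play $a_0$ in the remaining rounds, of which there are fewer than $n$.

There are at most $n^2$ runs of the SRA. For each of them we use Theorem \ref{T2.1} with failure probability $\kappa/n^2$. The total number of calls is at most $q^{Cd}\ln(1/\kappa)$. Each run uses fresh randomness on an input fixed before it starts. So with probability at least $1-\kappa$ all runs give adequate sets, whatever the adversary does. We assume this from now on.

The pool has at most $N:=n^2P\le q^{Cd}$ rows. If the constant in the condition $T\ge\e^{-Cd}$ is large enough, then $L\ge q^2\ln N$ and $n\le\delta T$. The regret of exponential weights within a block is at most $\sqrt{(L/2)\ln N}\le\delta L$ (see \cite{CL}, Theorem 2.2). Hence for every row $a$
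\begin{equation}\label{3.2}
\sum_{t=1}^T\bigl(G(a,b_t)-G(\mu_t,b_t)\bigr)\le L\sum_x\Delta_x+2\delta T .
\end{equation}
We apply Lemma \ref{L3.1} with $\rho_v:=\nu_v$. Condition (ii) holds by step (1). If $f\in A_x$ and $x$ precedes the leaves below $v$, then $\nu_y(f)\le\nu_y(a)-\Delta_y$ for each such leaf $y$. Averaging over $y$ gives (i). So the right side of (\ref{3.2}) is at most $6\delta T\le\e T$.

Finally, the algorithm only samples from explicit distributions, computes distances between rows and updates weights. The numbers $h$, $q$, $N$, the sample sizes and the sizes of the supports are all $O(T)$, and the number of trials is $O(T\ln(1/\kappa))$. This gives the bound on the running time.
\end{proof}

\begin{Corollary}\label{C3.1}
With an exact oracle, for every $T$ there is a learner which makes at most $T$ calls, runs in time polynomial in $T$, and satisfies $\mathbb ER_T\le2T^{1-c/d}$.
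\end{Corollary}
\begin{proof}
Take $\e=\kappa=T^{-1/((C+1)d)}$ with $C$ from Theorem \ref{T1.2}. If this number exceeds $1/2$, the bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.3} for randomized algorithms]
We use the reduction from \cite{FS}. Run the learner of Theorem \ref{T1.2} with accuracy $\e/2$ and the least admissible $T$. Let $b_t$ be the answer of the column oracle to $\mu_t$. Let $\mu$ be the average of the $\mu_t$, and let $\nu$ be the empirical distribution of the $b_t$. Then
\begin{equation}\label{3.3}
\inf_bG(\mu,b)\ge\frac1T\sum_{t=1}^TG(\mu_t,b_t)-\eta=\sup_aG(a,\nu)-\frac{R_T}T-\eta .
\end{equation}
This gives (\ref{1.1}) when $R_T\le\e T/2$ and $\eta\le\e/2$.
\end{proof}

The learner also applies to general-sum games with $k$ players. A distribution on strategy profiles is an {\it $\e$-coarse correlated equilibrium} if no player gains more than $\e$ by switching to a fixed strategy. For each player we regard its own strategies as rows and the profiles of the others as columns.

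\begin{Corollary}\label{C3.2}
Let $\e,\kappa\in(0,1/2]$. Suppose that each of $k$ players has payoffs in $\{0,1\}$, Littlestone dimension at most $d$, and a $c\e$-best response oracle. Then an $\e$-coarse correlated equilibrium can be found with probability at least $1-\kappa$ using at most $\e^{-Cd}\ln(k/\kappa)$ calls per player.
\end{Corollary}
\begin{proof}
Each player runs the learner with parameters $\e/2$ and $\kappa/(2k)$, and in each round draws a strategy from its distribution independently of the others. Take an admissible $T\ge8\e^{-2}\ln(2k/\kappa)$. By Azuma's inequality, the realized payoff of a player falls below $\sum_tG(\mu_t,b_t)-\e T/2$ with probability at most $\kappa/(2k)$. So with probability at least $1-\kappa$ the empirical distribution of the profiles is the required equilibrium.
\end{proof}

\section{Derandomization}

In this section we count only oracle calls. We first remove the randomness from the SRA when the supports are small.

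\begin{Lemma}\label{L4.1}
Let $\rho_1,\dots,\rho_h$ be supported in a set $S$ of $s$ columns, and let $\eta<\delta/256$. A deterministic algorithm finds an adequate set of at most $P$ rows with at most $q^{C(d+h)}(s+1)^{d+1}$ calls.
\end{Lemma}
\begin{proof}
Fix the current set $F$. The distribution of the triple of queries in a trial is known to the algorithm. Whether $F$ is adequate, and whether a query is exposing, depend only on the unknown family $\{a\cap S:a\in A\}$.

Call a family of subsets of $S$ {\it possible} if it has VC dimension at most $d$, contains the traces of $F$ on $S$, and $F$ is not adequate for it. By the Sauer--Shelah lemma such a family has at most $(s+1)^d$ members. So there are at most $2^W$ possible families, where $W:=(s+1)^{d+1}$. The proof of Lemma \ref{L2.3} applies to each of them. The probability that $\lceil W/p_0\rceil$ independent triples contain no exposing query for some possible family is therefore at most $2^We^{-W}<1$.

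Hence there is a list of this length which contains an exposing query for every possible family. It can be found by exhaustive search without the oracle. We query the whole list. If no answer is new, then $F$ is adequate. Otherwise we add one new answer and repeat. By (\ref{2.1}) there are at most $P$ passes.
\end{proof}

The distributions $\nu_v$ of the TA have supports which are too large for this lemma. We replace them by the distributions of single blocks. Put $K:=\lceil q\ln(4n)\rceil$. A {\it scheme} assigns to every node $K$ leaves below it, with repetitions allowed. We call these leaves its {\it representatives}. A scheme is {\it good} for a set $D$ of leaves if every node which has at least a fraction $\delta$ of its leaves in $D$ has a representative in $D$.

\begin{Lemma}\label{L4.2}
There are $n+1$ schemes such that for every set $D$ of leaves one of them is good.
\end{Lemma}
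\begin{proof}
The tree has at most $2n$ nodes. So a uniformly random scheme fails to be good for a given $D$ with probability at most $2ne^{-\delta K}\le1/2$. Take $n+1$ independent schemes and apply the union bound to the $2^n$ sets $D$.
\end{proof}

{\bf Deterministic Tree Algorithm (DTA).} This is the TA with step (1) replaced by the following step.

(1$'$) For each scheme from Lemma \ref{L4.2}, run the algorithm of Lemma \ref{L4.1} for every tuple in which each $\rho_j$ is either $\nu_0$ or $\nu_y$ for a representative $y$ of a left sibling of $x|_j$. Add the resulting sets to the pool, and denote the pool by $A_x$.

\begin{proof}[Proof of Theorem \ref{T1.3} for deterministic algorithms]
Take $q:=\max(2^{20},\lceil12/\e\rceil)$. The DTA uses Lemma \ref{L4.1} at most $n(n+1)(qK)^h$ times. Since $K\le Cdq^2$, the pool has at most
$$
N:=n(n+1)(qK)^hP\le(dq)^{Cd}
$$
rows. Put $L:=\lceil q^2\ln N\rceil$ and $T:=nL$. Each tuple is supported on at most $hL\le(dq)^C$ columns. So the total number of calls to the row oracle is at most $(dq)^{Cd}$, and $T$ satisfies a bound of the same form.

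Fix a row $a$, put $D:=\{y:\Delta_y\ge2\delta\}$, and take a scheme which is good for $D$. Since $\Delta_y\le1$, every active node $v$ has at least a fraction $\delta$ of its leaves in $D$. Thus it has a representative $y\in D$, and we put $\rho_v:=\nu_y$. Condition (i) of Lemma \ref{L3.1} holds because $\Delta_y\ge2\delta$, and condition (ii) holds by step (1$'$). As in (\ref{3.2}) we obtain $R_T\le6\delta T\le\e T/2$. We let the column oracle choose $b_t$ and conclude by (\ref{3.3}).
\end{proof}

\section{Lower bounds}

In both constructions one row wins against every column, but the oracle never has to return it. Put $r:=\lceil d/2\rceil$.

\begin{Lemma}\label{L5.1}
If $G$ has no $r\times r$ submatrix of zeros, then $G$ and its transpose have Littlestone dimension at most $2r-1\le d$.
\end{Lemma}
\begin{proof}
Suppose that a tree of depth $2r$ is shattered. The columns along any path are distinct. Follow $r$ edges labeled $0$ from the root. The subtree so reached has $2^r\ge r$ leaves. They are realized by distinct rows, all of which have payoff $0$ on the $r$ columns passed. This is a contradiction. The same argument applies to the transpose.
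\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.4}(a)]
Denote the claimed bound by $N$. We may assume that $N\ge1$. Put $p:=4\e$ and $M:=\lceil8N/\e\rceil\le36N/p$. We first find sets $Z_1,\dots,Z_M\subset[N]$ such that

(A) no $r$ of the sets have $r$ common points;

(B) every point lies in at least $2\e M$ of the sets.

\noindent Include each point in each set independently with probability $p$. Then (A) fails with probability at most
$$
(NMp^r)^r\le(36N^2p^{r-1})^r\le4/9 .
$$
By the Chernoff bound (B) fails with probability at most $Ne^{-pM/8}\le Ne^{-4N}<1/2$. So the required sets exist.

Consider an algorithm which makes at most $N-1$ calls. The rows of the game are $1,\dots,N+1$. Its columns are subsets of $[N]$, created during the run, and $G(i,b)=0$ if and only if $i\in b$. We start with $a_0=1$ and $b_0=\emptyset$. At every moment the known rows form a set $[t]$ with $t\le N$, and all existing columns are subsets of $[t]$. A repeated query gets its earlier answer. Other queries are answered as follows.

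The row oracle returns $t+1$. This row has payoff $1$ against all existing columns, so it is an exact best response.

On a query $\mu$ to the column oracle, choose among the unused indices $j\in[M]$ one which maximizes $\mu(Z_j)$. Mark it as used and create the column $Z_j\cap[t]$. Return an existing column of the largest $\mu$-measure. Every column created later has the form $Z_{j'}\cap[t']$, where $j'$ is unused now. Its $\mu$-measure is at most $\mu(Z_{j'})\le\mu(Z_j)=\mu(Z_j\cap[t])$. So the answer is an exact best response in the final game.

Let $(\mu,\nu)$ be the output. Create one last column by treating $\mu$ as a query. By (B) every point lies in at least $2\e M-N>\e M$ unused sets. Hence the last column $b$ has $\mu(b)>\e$, that is, $G(\mu,b)<1-\e$. On the other hand, $G(N+1,\nu)=1$. So (\ref{1.1}) fails. The nonempty columns are subsets of sets $Z_j$ with distinct indices, and therefore (A) and Lemma \ref{L5.1} bound the dimensions of the game.
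\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.4}(b)]
We may assume that the claimed bound is positive. Put $p:=T^{-3/r}$. The rows are $1,\dots,T+1$, with $a_0=1$, and the columns are $b_0,\dots,b_T$. Set $G(i,b_t):=1$ for $i>t$. For $i\le t$ let the entries $G(i,b_t)$ be independent and equal to $0$ with probability $p$. The adversary plays $b_t$ in round $t$, and the oracle returns the least optimal row.

All rows $i\ge t$ agree on $b_0,\dots,b_{t-1}$. So before round $t$ the oracle returns only rows from $[t]$, and its answers depend only on these columns. Thus $\mu_t$ is supported in $[t]$ and is independent of the entries of the column $b_t$. This gives $\mathbb EG(\mu_t,b_t)=1-p$. The row $T+1$ always has payoff $1$, and therefore $\mathbb ER_T=pT$.

An $r\times r$ submatrix of zeros occurs with probability at most $T^{2r}p^{r^2}\le1/T$. Since $0\le R_T\le T$, there is a matrix without such a submatrix for which the expected regret is at least $pT-1\ge T^{1-6/d}-1$. It remains to apply Lemma \ref{L5.1}.
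\end{proof}

\section{Comments}

The analysis in \cite{AADDF} bounds the number of iterations through the length of the longest {\it ladder} of mixed strategies. This is a sequence $(\mu_x,\nu_x)$ such that, for some $\theta$, we have $G(\mu_x,\nu_y)\ge\theta+\e$ for $x>y$ and $G(\mu_x,\nu_y)\le\theta$ for $x\le y$. That paper estimates this length in terms of the Littlestone dimension, and also in terms of the threshold dimension, which may be as large as $2^d$.

No estimate of this length can be polynomial in $1/\e$, even for $d=1$. Indeed, let $G(a,b)=1$ if and only if $a=b$, on a set which contains all binary words. For $x\in\{0,1\}^m$ let $\mu_x$ put mass $1/m$ on each prefix of $x$ which is followed by $1$, and let $\nu_x$ put mass $1/m$ on each prefix which is followed by $0$. Put the remaining masses on two different extra points. Then $G(\mu_x,\nu_y)=m^{-2}$ if $x>y$ in lexicographic order, and $G(\mu_x,\nu_y)=0$ otherwise. This is a ladder of length $2^m$ with $\e=m^{-2}$. For this reason Lemma \ref{L3.1} works with single rows, and Section 2 is needed to produce them.

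Building a shattered tree from a ladder is a classical argument (see \cite{Ho}). It was applied to oracle algorithms in \cite{AADDF}. Kozachinskiy and Steifer \cite{KS} treat the realizable case by an induction which, like (\ref{3.1}), bounds from below the dimension of every dense subset of a family of hypotheses. Lemma \ref{L3.1} differs in that no row has to be consistent with the past, and each row has to be good only at one eighth of the scales.

Agnostic online classification is the case in which $A$ is a class of binary classifiers, the columns are labeled examples, and the payoff indicates a correct prediction. The row oracle is then weighted empirical risk minimization. Sublinear regret with such an oracle was obtained in \cite{AADDF} through the reduction of \cite{BPS}, which simulates a large family of realizable learners on relabeled data. Trade-offs between mistakes and oracle calls are studied in \cite{AHR}. Relabeling has no analog in a general game. The learner of Corollary \ref{C3.1} only reweights the examples it has been given, and it makes at most $T$ calls for every $d$. Theorem \ref{T1.4}(b) concerns proper learners which reach the class through the oracle. It remains true, with the same proof, if the observed examples may be relabeled. A learner which knows the class can have regret of order $\sqrt{dT}$ up to logarithmic factors (see \cite{BPS}, \cite{HLM}).

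We finish with what has not been proved. The constants in our exponents are large, and we have not tried to reduce them. The upper bounds use in an essential way that the payoffs take two values, while \cite{AADDF} also treats real payoffs. Theorem \ref{T1.4}(a) is restricted to deterministic algorithms. We do not know whether a randomized algorithm can find an equilibrium with a number of calls whose degree in $1/\e$ is of smaller order than $d$.

\end{document}
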